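# Optimal Testing from Strategically Selected Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions often rest on a few pieces of evidence, chosen by an interested party from a much larger pool. How much can be learned from such evidence? In the model of Zhang, Cheng and Conitzer (2019), an agent draws $n$ samples from a good or a bad distribution and shows $m$ of them to a principal, who accepts or rejects. The optimal error was understood for $m=1$. We treat every $m$. As $n\to\infty$, we determine the exact trade-off between the two errors. For arbitrary $n$ and $m$, we show that one variational quantity governs the optimal error, up to a constant factor in the exponent. When $m$ is a fixed fraction of $n$, we find the exact error exponents, including those for families of good and bad distributions. Our approach comes from strategic representation (Nair et al., 2022): we fold the agent's response into the policy, and design the resulting set function directly.

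## 1 Introduction

Classical hypothesis testing assumes that the tester sees the data, or a random part of it. Often, however, the data is held by someone who prefers a particular outcome. This party may be unable to invent observations, but it can decide which ones are seen.

As an example, consider a committee that reads three of a candidate's fifty papers, with the candidate choosing which three. The committee knows that it is shown a favorable selection and can raise its standards accordingly. But raising the standards changes the selection. The committee therefore cannot simply compute the likelihood ratio of what it sees, because the distribution of what it sees depends on its own rule.

Zhang, Cheng and Conitzer (2019) formalized this problem. An *agent* holds $n$ independent samples from a good distribution $g$ or a bad distribution $b$, and reports $m$ of them. A *principal* commits in advance to the reports she will accept. For $m=1$, they identify the optimal policies, which threshold the likelihood ratio, and their limiting trade-off. For larger $m$, they give a policy whose error decays exponentially in $m$. To our knowledge, the optimal error for $m\ge2$ has remained open. The difficulty is that a policy is now an arbitrary hypergraph on the sample space.

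**Overview of our results.** We begin with a simple attack that limits every policy, and show that policies which count favorable samples are weak (Sec. 3). We then construct policies that match the attack (Sec. 4). Our main result (Thm. 4.5) is that for all continuous $g,b$ and all $m\le n$, the optimal sum of the two error probabilities satisfies

$$\tfrac12e^{-V}\le \mathrm{err}_{n,m}\le\big(3+\tfrac V2\big)e^{-V/4},\qquad V=\inf_q\big\{nD_{1/2}(g\|q)+mD_\infty(q\|b)\big\}.$$

Here $D_{1/2}$ and $D_\infty$ are Rényi divergences. Testing thus fails for only one reason: some distribution $q$ is statistically close to $g$, and a bad agent can imitate $q$ by selection.

We then study the balance of power between the two sides, where our results are exact (Sec. 5). Let $p_g,p_b$ be the acceptance probabilities, and let $r$ be the largest likelihood ratio. For fixed $m$ and $n\to\infty$, the optimal trade-off is (Thm. 5.1)

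$$p_g+(1-p_b)^{r^m}=1.$$

For $m/n\to\alpha$, the exponent $D(g\|b)$ of the Chernoff–Stein lemma is replaced by (Thm. 5.3)

$$\min_q\{D(g\|q)+\alpha D_\infty(q\|b)\},$$

which we evaluate in closed form. In particular, selection costs nothing in this exponent exactly when $g\ge(1-\alpha)b$. Finally, we determine the exponent of the total error for finite families of good and bad distributions over a finite alphabet (Thm. 5.5).

### 1.1 Relation to Strategic Representation

Nair, Ghalme, Talgam-Cohen and Rosenfeld (2022) study a user who learns to choose items when a system reveals a small subset of each item's attributes. Their key step is to replace the choice rule by its *induced function*, which acts on the full item and already contains the system's response. They show that this function is determined by a sum of binary weights over the item's small subsets.

We apply this step with a dataset in place of the item. The question becomes which statistical tests can be written as sums over small subsets of the data. Two further ingredients answer it. First, nonnegative real weights can be rounded to binary ones. Second, a censored likelihood ratio expands into such a sum, and its terms of order above $m$ can be replaced by one term of order $m$.

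### 1.2 Related Work

**Persuasion with evidence.** Fishman and Hagerty (1990) and Glazer and Rubinstein (2006) study rules for a listener who hears few verifiable facts. Hoefer, Manurangsi and Psomas (2021) show that optimal rules are hard to approximate for general evidence structures. Di Tillio, Ottaviani and Sørensen (2021) compare the highest $m$ of $n$ observations with $m$ random ones, and Antić and Chakraborty (2024) characterize sender-optimal selection through matchings. We optimize over all rules and ask for the resulting statistical error.

**Short proofs that a set is large.** Accepting a sparse, random-looking family of witnesses goes back to Goldwasser and Sipser (1986). It also underlies the random DNFs of Talagrand (1996), which approximate majority (O'Donnell and Wimmer, 2007). The closest technical work is by Chaidos, Kiayias, Reyzin and Zinovyev (2024). They certify a lower bound on the size or weight of a set by revealing a hashed subset of nearly optimal size. Applied to samples of high likelihood ratio, their construction already gives the rate $r^{-m}$, up to lower-order factors, as $n\to\infty$. Our rounding lemma is a version of this idea. Our contribution is to determine what should be certified for each $(g,b,n,m)$, and to prove optimality among all policies.

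**Other tools.** Censored likelihood ratios are due to Huber (1965). The symmetric means we use appear as tests in Vovk and Wang (2021). The converse in Thm. 5.1 adapts a counting inequality of de Caen (1983).

## 2 A Formalization of Testing from Selected Samples

### 2.1 Testing Setting

Let $g,b$ be distributions on a standard Borel space $\Omega$, and let $1\le m\le n$. The principal knows $g,b,n,m$. The agent holds a dataset $x=(x_1,\dots,x_n)$, drawn from $g^n$ or $b^n$. A *report* is an unordered multiset $x_S=\{x_i:i\in S\}$ with $1\le|S|\le m$. A *policy* is a measurable function $h$ from reports to $\{0,1\}$.

We assume that $g$ and $b$ are *continuous*, meaning that they have no atoms. Discrete observations are covered if each carries an independent uniform *tag* in $[0,1]$, such as a serial number, that the agent cannot alter. All finite-alphabet distributions below are tagged in this way.

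**Strategic reports.** The agent sends an accepted report whenever it has one. The outcome is therefore given by the induced function

$$f_h(x)=\max_{1\le|S|\le m}h(x_S).$$

Requiring exactly $m$ samples gives the same induced functions, since the principal can accept every $m$-set that contains an accepted report.

**Objective.** Write $p_\mu(h)=\Pr_{x\sim\mu^n}[f_h(x)=1]$, and define

$$\mathrm{err}_{n,m}=\inf_h\{1-p_g(h)+p_b(h)\}.$$

Randomized policies cannot lower this quantity. Accepting a report $z$ with probability $\psi(z)$ amounts to averaging the policies $\mathbf 1\{\psi>u\}$ over $u\in[0,1]$.

### 2.2 Measures of Separation

Logarithms are natural, and we identify distributions with their densities. We write $\mathbb E_\mu$ for expectation when the samples are drawn from $\mu$, and $D$ for the Kullback–Leibler divergence. With $\rho(g,q)=\int\sqrt{gq}$, let

$$D_{1/2}(g\|q)=-2\log\rho(g,q),\qquad D_\infty(q\|b)=\log\inf\{c:q\le cb\}.$$

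The largest likelihood ratio is $r=e^{D_\infty(g\|b)}\in[1,\infty]$.

## 3 Warm-up: Imitating Agents and Counting Principals

**The imitating agent.** Acceptance depends on only $m$ samples. So a bad agent pays for at most $m$ samples when it imitates another distribution.

**Lemma 3.1.** *Fix $h$. For each $x$ with $f_h(x)=1$, let $S(x)$ be the first index set, in a fixed order, whose report is accepted. For every distribution $q$,*

$$p_b(h)\ge\mathbb E_q\Big[f_h(x)\prod_{i\in S(x)}\min\Big\{1,\frac{b(x_i)}{q(x_i)}\Big\}\Big].$$

*In particular, $q\le cb$ implies $p_b(h)\ge c^{-m}p_q(h)$.*

**The counting principal.** A natural policy fixes a set $B$ and a number $1\le k\le m$, and accepts reports with at least $k$ samples in $B$.

**Lemma 3.2.** *If $n\ge2m$, every counting policy satisfies $p_g-p_b\le\sqrt m\log r$.*

Proofs are in Appx. A.

**Example 1.** Let $b$ be a fair coin, and let $g$ show heads with probability $\frac12+\delta$. Then $r=1+2\delta$. To reach error $1/4$ when $n\ge 2m$, a counting principal needs $m=\Omega(1/\delta^2)$, as many as with unselected samples. We will see that $m=\Theta(1/\delta)$ is optimal.

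## 4 Principals Who Hash

A counting policy learns only whether the agent has some favorable report. A better policy accepts a small fraction of the favorable reports, so that success indicates how many the agent has.

### 4.1 Scores of Order $m$

**Definition 4.1.** A *score of order $m$* is a function

$$\Phi(x)=\sum_{1\le|S|\le m}\varphi(x_S)$$

with measurable weights $\varphi\ge0$.

Suppose each report were accepted independently with probability $\min\{1,\varphi\}$. The dataset $x$ would then be accepted with probability

$$A_\varphi(x)=1-\prod_{1\le|S|\le m}\big(1-\min\{1,\varphi(x_S)\}\big).$$

By the inequality $1-\min\{1,t\}\le e^{-t}$ and the union bound,

$$1-e^{-\Phi}\le A_\varphi\le\Phi. \tag{1}$$

A deterministic policy can take this randomness from the samples themselves.

**Lemma 4.2.** *For every score of order $m$ and every $\eta>0$, some policy $h$ satisfies $|p_\mu(h)-\mathbb E_\mu A_\varphi|\le\eta$ for both $\mu\in\{g,b\}$.*

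The proof is in Appx. B. It now suffices to find a score that is usually large under $g$ and has small mean under $b$.

### 4.2 Testing via Reduction to a Censored Distribution

Suppose $g\ll b$, and let $L=g/b$. For a level $\tau>0$, define

$$\lambda=\mathbb E_b\min\{L,\tau\},\qquad s=1-\lambda,\qquad c=\frac\tau\lambda,\qquad q=\frac{\min\{g,\tau b\}}\lambda. \tag{2}$$

We call $q$ the *censored distribution*. Note that $c\ge1$. When $s>0$, put $w=\frac\lambda s\big(\frac L\tau-1\big)_+$ and, for $0\le j\le n$,

$$U_j(x)=\binom nj^{-1}\sum_{|S|=j}\ \prod_{i\in S}w(x_i),\qquad \pi_j=\binom nj s^j\lambda^{n-j}.$$

Every nonnegative combination of $U_1,\dots,U_m$ is a score of order $m$.

**Lemma 4.3.** *We have $q\le cb$, with equality where $w>0$, and $g=(\lambda+sw)q$. Moreover, $\mathbb E_qU_j=1$, $\mathbb E_bU_j=c^{-j}$, and the likelihood ratio of $g^n$ to $q^n$ is*

$$\Lambda=\sum_{j=0}^n\pi_jU_j.$$

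The principal would like to threshold $\Lambda$, but $\Lambda$ has order $n$. The next lemma removes the higher orders.

**Lemma 4.4.** *Let $M=c^m$ and*

$$\Phi_0=U_m+\frac1M\sum_{j=1}^{m-1}\pi_jU_j.$$

*Then $\mathbb E_b\Phi_0\le2/M$, and $\Phi_0(x)\ge1$ whenever $\Lambda(x)\ge M+1$.*

Both proofs are in Appx. B.

### 4.3 The Policy

Let

$$V=\inf_q\{nD_{1/2}(g\|q)+mD_\infty(q\|b)\}.$$

This is finite unless $g$ and $b$ are mutually singular, in which case the error is zero. When $L$ is bounded above and away from zero, and $V>0$, the policy is built in three steps:

1. Choose $\tau$ so that $c^m=e^{V/4}$.
2. Form the score $\Phi=(V/4)\,\Phi_0$.
3. Round $\Phi$ using Lemma 4.2.

Other pairs are handled by first mixing a little of each distribution into the other.

**Theorem 4.5.** *For all continuous $g,b$ that are not mutually singular, and all $1\le m\le n$,*

$$\tfrac12e^{-V}\le\mathrm{err}_{n,m}\le\big(3+\tfrac V2\big)e^{-V/4}.$$

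Scaling $n$ and $m$ together scales $V$ by the same factor. So for any target error at most $1/4$, the theorem determines which pairs $(n,m)$ suffice, up to a universal constant factor.

**Corollary 4.6.** *If $g$ and $b$ have total variation distance $\delta$, then $V\ge\min\{m\delta/2,\ n\delta^2/4\}$. In Example 1, $V=\Theta(\min\{m\delta,\ n\delta^2\})$.*

Proofs are in Appx. B. For constant error, it therefore always suffices that the agent holds order $1/\delta^2$ samples and shows order $1/\delta$ of them.

## 5 Balance of Power

The agent's freedom to select grows with $n$, while the principal's ability to check grows with $m$. We now give exact results in two regimes.

### 5.1 Agent's Perspective: An Unlimited Pool

**Theorem 5.1.** *For every fixed $m$ and $t\in(0,1)$,*

$$\lim_{n\to\infty}\ \sup\{p_g(h):p_b(h)\le t\}=1-(1-t)^{r^m},$$

*where the right side is $1$ if $r=\infty$.*

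The proof is in Appx. C. Lemma 3.1 gives only $p_g\le r^mp_b$, which would allow $p_g=1$. The sharp converse instead bounds how quickly an induced function can switch from rejection to acceptance as samples are added.

**Corollary 5.2.** *If $1<r<\infty$ and $R=r^m$, then*

$$\lim_{n\to\infty}\mathrm{err}_{n,m}=1-\Big(1-\frac1R\Big)R^{-1/(R-1)},$$

*which is asymptotic to $(\log R)/R$ as $R\to\infty$.*

### 5.2 Principal's Perspective: Reading a Fixed Fraction

Now let $m/n\to\alpha\in(0,1)$. If $g\ll b$, the quantity $\lambda$ in (2) increases continuously from $0$ to $1$ with $\tau$. Let $q_\alpha$ be the censored distribution at the level where $s=\alpha$.

**Theorem 5.3.** *Suppose $D(g\|b)<\infty$. Fix $\varepsilon\in(0,1)$, and let $\beta_n=\inf\{p_b(h):p_g(h)\ge1-\varepsilon\}$. Then $-\frac1n\log\beta_n$ converges to*

$$E_\alpha(g\|b):=\min_q\{D(g\|q)+\alpha D_\infty(q\|b)\}=D(g\|b)-(1-\alpha)D(q_\alpha\|b).$$

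The last expression is the information in the whole dataset, less the information in the part that is withheld.

**Corollary 5.4.** *In Thm. 5.3, $E_\alpha(g\|b)=D(g\|b)$ if and only if $g\ge(1-\alpha)b$.*

In Example 1 with $\delta=0.01$, reading 2% of the tosses, chosen by the agent, gives the same exponent as reading all of them.

**Many distributions.** Let $\mathcal G,\mathcal B$ be nonempty finite families of full-support distributions on a tagged alphabet $[d]$. Define

$$\mathrm{err}_{n,m}(\mathcal G,\mathcal B)=\inf_h\Big\{\max_{g\in\mathcal G}(1-p_g(h))+\max_{b\in\mathcal B}p_b(h)\Big\}.$$

One report must now argue against all bad distributions at once. For a nonnegative vector $y$ with total mass $|y|$, put

$$\widetilde D(y\|b)=\sum_ay_a\log\frac{y_a}{|y|\,b_a},$$

with zero terms omitted. For a distribution $\mu$ on $[d]$ and a vector $0\le\nu\le\mu$, define

$$E(\mu,\nu;b)=\max_{0\le\sigma\le\nu}\big\{D(\mu\|b)-\widetilde D(\mu-\sigma\|b)\big\},\qquad F_\alpha(\mu)=\max_{\substack{0\le\nu\le\mu\\|\nu|\le\alpha}}\ \min_{b\in\mathcal B}E(\mu,\nu;b).$$

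Here $n\mu$ represents the letter counts of the dataset, and $n\nu$ those of the report.

**Theorem 5.5.** *If $m/n\to\alpha\in(0,1)$, then*

$$\lim_{n\to\infty}-\frac1n\log\mathrm{err}_{n,m}(\mathcal G,\mathcal B)=\min_\mu\ \max\Big\{\min_{g\in\mathcal G}D(\mu\|g),\ F_\alpha(\mu)\Big\}.$$

*When $\mathcal B=\{b\}$, we have $F_\alpha(\mu)=E_\alpha(\mu\|b)$.*

Proofs are in Appx. C.

## 6 Discussion

A selected report carries information in two ways. Its samples have values, and the agent's ability to find it says something about the samples that were withheld. Counting policies make poor use of the second source. Working with induced functions lets the principal use it optimally in both regimes of Sec. 5.

This has costs. The principal must know $n$, and a good agent may have to search through many subsets. Our results are statistical, and we make no claim that this search is efficient. The constructions of Chaidos et al. (2024) suggest a route to efficient versions. Our bounds for finite $n$ also differ by a factor of four in the exponent, and we have not determined the best such factor.

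## References

- N. Antić and A. Chakraborty. Selected facts. Working paper, 2024.
- P. Chaidos, A. Kiayias, L. Reyzin and A. Zinovyev. Approximate lower bound arguments. *EUROCRYPT*, 2024.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- D. de Caen. Extension of a theorem of Moon and Moser on complete subgraphs. *Ars Combinatoria* 16, 1983.
- A. Di Tillio, M. Ottaviani and P. N. Sørensen. Strategic sample selection. *Econometrica* 89, 2021.
- M. Fishman and K. Hagerty. The optimal amount of discretion to allow in disclosure. *Quarterly Journal of Economics* 105, 1990.
- J. Glazer and A. Rubinstein. A study in the pragmatics of persuasion: a game theoretical approach. *Theoretical Economics* 1, 2006.
- S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. *STOC*, 1986.
- G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd ed. Cambridge, 1952.
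- M. Hoefer, P. Manurangsi and A. Psomas. Algorithmic persuasion with evidence. *ITCS*, 2021.
- P. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics* 36, 1965.
- V. Nair, G. Ghalme, I. Talgam-Cohen and N. Rosenfeld. Strategic representation. *ICML*, 2022.
- R. O'Donnell and K. Wimmer. Approximation by DNF: examples and counterexamples. *ICALP*, 2007.
- M. Talagrand. How much are increasing sets positively correlated? *Combinatorica* 16, 1996.
- V. Vovk and R. Wang. E-values: calibration, combination and applications. *Annals of Statistics* 49, 2021.
- H. Zhang, Y. Cheng and V. Conitzer. When samples are strategically selected. *ICML*, 2019.

## Appendix A. Missing Proofs from Section 3

**Proof of Lemma 3.1.** Draw $x\sim q^n$. Independently keep each $x_i$ with probability $\min\{1,b(x_i)/q(x_i)\}$, and otherwise replace it by a fresh draw from the normalization of $(b-q)_+$. The resulting dataset has law $b^n$. It is accepted whenever $f_h(x)=1$ and all samples in $S(x)$ were kept. This gives the first claim. If $q\le cb$, then $c\ge1$ and each of the at most $m$ factors is at least $1/c$. ∎

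**Proof of Lemma 3.2.** Let $T(t)=\Pr[\mathrm{Bin}(n,t)\ge k]$. Differentiating and applying Stirling's bound gives

$$tT'(t)=k\binom nkt^k(1-t)^{n-k}\le k\sqrt{\frac n{2\pi k(n-k)}}\le\sqrt m,$$

where the last step uses $n\ge2k$. We may assume $r<\infty$ and $g(B)>b(B)$. Integrate $T'$ from $b(B)$ to $g(B)\le r\,b(B)$. ∎

## Appendix B. Missing Proofs from Section 4

We first treat tagged alphabets.

**Lemma B.1.** *Let $\Omega=[d]\times[0,1]$, let $\varphi$ depend only on the letters in a report, and let $\eta>0$. There is a policy $h$ that accepts only reports with $\varphi>0$ and has the following property. For every fixed sequence of $n$ letters, with independent uniform tags, $|\Pr[f_h=1]-A_\varphi|\le\eta$.*

*Proof.* Take an integer $N\ge n^2/\eta$. From the tag of sample $i$, extract a uniform *name* in $[N]$ and a uniform number $\xi_i(T)\in[0,1)$ for each $T\subseteq[N]$, all independent. The same extraction map is used for every sample.

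The policy rejects any report with a repeated name. Otherwise, let $T$ be the set of names in the report $x_S$, and let $i$ be its sample with the smallest name. The policy accepts if $\xi_i(T)<\varphi(x_S)$. This rule depends only on the unordered report.

With probability at least $1-\eta$, all $n$ names are distinct. Given such names, different sets $S$ consult different variables $\xi_i(T)$. Their reports are therefore accepted independently, with probabilities $\min\{1,\varphi(x_S)\}$. ∎

**Proof of Lemma 4.2.** We may assume $\varphi\le1$. Let $\bar\mu=(g+b)/2$, and take increasing finite partitions that generate the σ-field of $\Omega$. For each $j\le m$, replace $\varphi$ on $j$-tuples by its conditional expectation under $\bar\mu^j$, given the cells of the samples. The resulting weights $\varphi'$ are symmetric and lie in $[0,1]$. By martingale convergence, they tend to $\varphi$ in $L^1(\bar\mu^j)$, and hence in $L^1(g^j)$ and $L^1(b^j)$. Since

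$$|A_\varphi-A_{\varphi'}|\le\sum_S|\varphi(x_S)-\varphi'(x_S)|,$$

we may assume that $\varphi$ depends only on the cells of one finite partition.

Lyapunov's convexity theorem states that a finite-dimensional atomless vector measure has convex range. Hence any measurable set splits into two parts, each carrying half its mass under both $g$ and $b$. Halve each cell repeatedly, and read the successive choices as the binary digits of a number. Under both $g$ and $b$, this number is uniform and independent of the cell. Apply Lemma B.1 with the cell as the letter and this number as the tag. ∎

**Proof of Lemma 4.3.** The claim about $q\le cb$ follows from (2). Also,

$$\lambda+sw=\lambda\max\{1,L/\tau\},$$

and multiplying by $q$ gives $g$. Since $\mathbb E_b(L-\tau)_+=s$, we have $\mathbb E_bw=\lambda/\tau=1/c$. As $q=cb$ where $w>0$, we get $\mathbb E_qw=1$. Independence gives the means of $U_j$. Expanding $\Lambda=\prod_i(\lambda+sw(x_i))$ gives the last claim. ∎

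**Proof of Lemma 4.4.** By Lemma 4.3,

$$\mathbb E_b\Phi_0\le c^{-m}+\frac1M\sum_j\pi_j=\frac2M.$$

Suppose $\Lambda(x)\ge M+1$. If $U_m(x)\ge1$, we are done. Otherwise we use Maclaurin's inequality, which states that $U_j^{1/j}$ is nonincreasing in $j\ge1$ for nonnegative inputs (Hardy et al., 1952, Thm. 52). It gives $U_j(x)\le1$ for all $j\ge m$. Since $U_0=1$, the terms with $j=0$ or $j\ge m$ contribute at most $1$ to $\Lambda(x)$ in total. The remaining terms contribute at least $M$, so $\Phi_0(x)\ge1$. ∎

**Proof of Theorem 4.5.**

*Lower bound.* Let $q\le cb$, so that $c\ge1$. By Lemma 3.1,

$$1-p_g+p_b\ge c^{-m}(1-p_g+p_q)\ge c^{-m}\int\min\{g^n,q^n\}\ge\tfrac12c^{-m}\rho(g,q)^{2n}.$$

The last step is Cauchy–Schwarz, together with $\int\max\{g^n,q^n\}\le2$. Optimizing over $q$ and $c$ gives $\frac12e^{-V}$.

*Upper bound for bounded likelihood ratios.* Suppose $L$ is bounded above and away from zero. We may assume $V>0$. The function $c(\tau)=\tau/\lambda(\tau)$ is continuous, equals $1$ for small $\tau$, and tends to infinity. Choose $\tau$ with $M=c^m=e^{V/4}$.

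Since $mD_\infty(q\|b)\le V/4$, the definition of $V$ gives $nD_{1/2}(g\|q)\ge3V/4$. In particular $q\ne g$, so $s>0$. By Markov's inequality,

$$\Pr_g[\Lambda<M+1]\le\sqrt{2M}\ \mathbb E_g\Lambda^{-1/2}=\sqrt{2M}\,\rho(g,q)^n\le\sqrt2\,e^{V/8-3V/8}=\sqrt2\,e^{-V/4}.$$

For $\Phi=(V/4)\Phi_0$, Lemma 4.4 and (1) give

$$\mathbb E_g[1-A_\varphi]\le(1+\sqrt2)e^{-V/4},\qquad \mathbb E_bA_\varphi\le\frac V2e^{-V/4}.$$

Apply Lemma 4.2 with arbitrarily small $\eta$.

*Upper bound in general.* Let $g_\eta=(1-\eta)g+\eta b$ and $b_\eta=(1-\eta)b+\eta g$, and let $V_\eta$ be their value of $V$. The previous case applies to this pair, and its optimal error is within $2n\eta$ of that for $(g,b)$. The function $(3+v/2)e^{-v/4}$ is continuous and decreasing for $v\ge0$. So it suffices to show $\liminf_{\eta\to0}V_\eta\ge V$.

Suppose otherwise. Then for some $v<V$, along a sequence $\eta\to0$, there are distributions $q_\eta\le c_\eta b_\eta$ with

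$$nD_{1/2}(g_\eta\|q_\eta)+m\log c_\eta\le v.$$

Thus $1\le c_\eta\le e^v$ and $\rho(g_\eta,q_\eta)\ge e^{-v}$. The mass of $(q_\eta-c_\eta b)_+$ is at most $c_\eta\eta$. Since $c_\eta\ge1$, we can move this excess to obtain a distribution $q'_\eta\le c_\eta b$ with $\|q'_\eta-q_\eta\|_1\to0$.

By Cauchy–Schwarz, changing either argument of $\rho$ by $\epsilon$ in $L^1$ changes $\rho$ by at most $\sqrt\epsilon$. Hence

$$V\le nD_{1/2}(g\|q'_\eta)+m\log c_\eta\le v+o(1),$$

a contradiction. ∎

**Proof of Corollary 4.6.** If $q\le cb$, then $\mathrm{TV}(q,b)\le1-1/c\le\log c$. Also, $\mathrm{TV}(g,q)^2\le1-\rho(g,q)^2\le D_{1/2}(g\|q)$. One of these two distances is at least $\delta/2$, which proves the lower bound.

In Example 1, taking $q=g$ gives $V\le2m\delta$. Taking $q=b$ gives $V\le4n\delta^2$, since $\rho(g,b)^2=\frac12(1+\sqrt{1-4\delta^2})\ge1-2\delta^2$. ∎

## Appendix C. Missing Proofs from Section 5

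Fix a policy, and call a collection of samples *free* if it contains no accepted report. Let $z_j$ be the probability that $j$ independent samples from $g$ are free, with $z_0=1$. When $z_{j-1}>0$, let $a_j=1-z_j/z_{j-1}$. The following is a probabilistic form of de Caen's inequality.

**Lemma C.1.** *If $j\ge m$ and $z_j>0$, then*

$$\frac{a_{j+1}}{\binom j{m-1}}\le\frac{a_j}{\binom{j-1}{m-1}}.$$

*Proof.* Draw $j+1$ samples, and let $H_i$ be the event that deleting sample $i$ leaves a free collection. Let $N$ count the events $H_i$ that hold, except that $N=0$ if the whole collection is free. Every counted index belongs to every accepted report, so $N\le m$. Therefore

$$\mathbb E[N(N-1)]\le(m-1)\,\mathbb EN=(m-1)(j+1)(z_j-z_{j+1}).$$

Given samples $3,\dots,j+1$, the events $H_1,H_2$ are independent and have the same probability. This conditional probability has mean $z_j$, and it vanishes unless those $j-1$ samples are free. By Cauchy–Schwarz, $\Pr[H_1\cap H_2]\ge z_j^2/z_{j-1}$. Hence

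$$\mathbb E[N(N-1)]\ge(j+1)j\Big(\frac{z_j^2}{z_{j-1}}-z_{j+1}\Big).$$

Combine the two bounds and divide by $(j+1)z_j$. This gives $j(a_{j+1}-a_j)\le(m-1)a_{j+1}$, or $(j-m+1)a_{j+1}\le ja_j$, which is the claim. ∎

**Proof of Theorem 5.1.**

*Achievability.* Choose a set $B$ with $b(B)>0$ whose ratio $r'=g(B)/b(B)$ is arbitrarily close to $r$, or arbitrarily large if $r=\infty$. Fix $0<K<-\log(1-t)$. Give weight

$$\kappa=\frac K{\binom nm b(B)^m}$$

to reports consisting of $m$ samples in $B$, and zero weight to all others. If $N$ samples lie in $B$, then $A_\varphi=1-(1-\kappa)^{\binom Nm}$ for large $n$. By the law of large numbers and bounded convergence,

$$\mathbb E_bA_\varphi\to1-e^{-K}<t,\qquad \mathbb E_gA_\varphi\to1-e^{-K(r')^m}.$$

Apply Lemma 4.2 with $\eta=1/n$. Then let $K\to-\log(1-t)$ and $r'\to r$.

*Converse.* We may assume $r<\infty$. Fix $r'>r$, and let $k=\lfloor n/r'\rfloor$. All estimates below are uniform over policies with $p_b\le t$.

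Since $b\ge g/r$, a dataset from $b^n$ can be generated so that $J\sim\mathrm{Bin}(n,1/r)$ of its samples are independent draws from $g$. As $z_j$ is nonincreasing,

$$1-t\le\mathbb Ez_J\le z_k+\Pr[J<k]=z_k+o(1).$$

Writing $y_j=-\log z_j$, we obtain $y_k\le-\log(1-t)+o(1)$.

Let $\theta=a_k/\binom{k-1}{m-1}$. By Lemma C.1,

$$y_k\ge\sum_{j=m}^ka_j\ge\theta\sum_{j=m}^k\binom{j-1}{m-1}=\theta\binom km.$$

For $k<j\le n$, the same lemma gives inductively

$$a_j\le\theta\binom{j-1}{m-1}\le y_k\binom{n-1}{m-1}\Big/\binom km=O(1/n).$$

For large $n$ this also ensures $z_j>0$, so the induction continues. Summing $-\log(1-a_j)$ over these $j$ yields

$$y_n\le y_k+(1+o(1))\,\theta\left(\binom nm-\binom km\right)\le(r')^my_k+o(1).$$

Thus $1-p_g=e^{-y_n}\ge(1-t)^{(r')^m}-o(1)$. Let $r'\to r$. ∎

**Proof of Corollary 5.2.** The suprema in Thm. 5.1 are nondecreasing functions of $t$ with values in $[0,1]$. Their limit rises continuously from $0$ to $1$, so the convergence is uniform on $[0,1]$. Hence the optimal error tends to $\min_t\{t+(1-t)^R\}$. The minimum occurs at $1-t=R^{-1/(R-1)}$. ∎

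**Proof of Theorem 5.3.**

*The formula.* Let $c,w$ correspond to $q_\alpha$. By Lemma 4.3, $g=(1-\alpha)q_\alpha+\nu$, where $\nu=\alpha wq_\alpha$ has mass $\alpha$ and is supported where $q_\alpha=cb$. In particular, $D_\infty(q_\alpha\|b)=\log c$ and

$$D(g\|q_\alpha)=D(g\|b)-\int g\log\frac{q_\alpha}b=D(g\|b)-(1-\alpha)D(q_\alpha\|b)-\alpha\log c.$$

For any $q\le c'b$ with $D(g\|q)<\infty$,

$$D(g\|q)-D(g\|q_\alpha)=(1-\alpha)D(q_\alpha\|q)+\int\nu\log\frac{cb}q\ge\alpha\log\frac c{c'}.$$

So $q_\alpha$ attains the minimum, and its value is as stated. Abbreviate this value by $E_\alpha$.

*Converse.* Take $q=q_\alpha$ and $\eta>0$. By the law of large numbers, $\Lambda\le e^{n(D(g\|q)+\eta)}$ with $g$-probability tending to one. If $p_g\ge1-\varepsilon$, then

$$p_q=\mathbb E_g[f_h/\Lambda]\ge(1-\varepsilon-o(1))\,e^{-n(D(g\|q)+\eta)}.$$

Lemma 3.1 gives $p_b\ge c^{-m}p_q\ge e^{-n(E_\alpha+\eta)-o(n)}$. Let $\eta\to0$.

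*Achievability.* Fix $0<\alpha''<\alpha'<\alpha$, and now use the notation of Sec. 4.2 for $q=q_{\alpha'}$. Define the score

$$\Lambda'=\sum_{\alpha''n\le j\le m}\pi_jU_j.$$

By Lemma 4.3,

$$\mathbb E_g[\Lambda'/\Lambda]=\mathbb E_q\Lambda'=\Pr[\alpha''n\le\mathrm{Bin}(n,\alpha')\le m]\to1.$$

Since $0\le\Lambda'\le\Lambda$, we have $\Lambda'\ge\Lambda/2$ with $g$-probability tending to one. By the law of large numbers, the score

$$\Phi=e^{-n(D(g\|q)-\eta)}\Lambda'$$

therefore tends to infinity in $g$-probability. On the other hand, Lemma 4.3 gives

$$\mathbb E_b\Phi\le e^{-n(D(g\|q)-\eta)}c^{-\alpha''n}\le e^{-n(E_{\alpha''}-\eta)}.$$

Apply (1) and Lemma 4.2 with rounding error $e^{-n^2}$. This gives $p_g\to1$ and $p_b\le e^{-n(E_{\alpha''}-\eta)+o(n)}$. Finally, the variational definition gives $E_{\alpha''}\ge(\alpha''/\alpha)E_\alpha$. Let $\eta\to0$ and $\alpha''\to\alpha$. ∎

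**Proof of Corollary 5.4.** Equality holds exactly when $q_\alpha=b$. This implies $g\ge(1-\alpha)b$ by (2). Conversely, if $g\ge(1-\alpha)b$, the level $\tau=1-\alpha$ gives $s=\alpha$ and $q_\alpha=b$. ∎

**Proof of Theorem 5.5.** The function $E(\mu,\nu;b)$ is continuous on its compact domain, as is seen by writing $\sigma_a=t_a\nu_a$ with $t\in[0,1]^d$. A vector $\nu$ feasible for $(\alpha,\mu)$ gives the nearby vector $\min\{1,\alpha'/\alpha\}\min\{\nu,\mu'\}$, which is feasible for $(\alpha',\mu')$. Hence $F_\alpha(\mu)$ is jointly continuous for $\alpha>0$. Let $C$ denote the claimed limit.

For a nonnegative integer vector $y$ with $|y|\le n$, let $P_q(y)=|y|!\prod_aq_a^{y_a}/y_a!$ be its multinomial probability. We use the standard estimate (Cover and Thomas, 2006, Thm. 11.1.4)

$$(n+1)^{-d}e^{-\widetilde D(y\|q)}\le P_q(y)\le e^{-\widetilde D(y\|q)}. \tag{3}$$

The *type* of a dataset is its vector of letter frequencies. There are at most $(n+1)^d$ types.

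*Achievability.* Fix a type $\mu$, and let $\nu$ attain $F_{m/n}(\mu)$. Set $n_a=n\mu_a$ and $k_a=\lfloor n\nu_a\rfloor$. For each letter with $k_a\ge1$, give weight $n^2/\binom{n_a}{k_a}$ to reports consisting of $k_a$ samples of letter $a$, and zero weight to other reports. Lemma B.1 with $\eta=e^{-n^2}$ turns these weights into a policy $h_a$.

Let $h_\mu$ accept a report if it contains a report accepted by each $h_a$. Since $\sum_ak_a\le m$, its induced function is $\prod_af_{h_a}$. Given the letters, these factors are independent, because they use disjoint sets of tags. By (1), a dataset of type $\mu$ is rejected with probability at most $2de^{-n^2}$.

Let $N_a$ be the letter counts of a random dataset, and write $(N)_j$ for the falling factorial. For integers $0\le j_a\le k_a$,

$$\min\Big\{1,\frac{(N_a)_{k_a}}{(n_a)_{k_a}}\Big\}\le\frac{(N_a)_{j_a}}{(n_a)_{j_a}}.$$

Indeed, the right side is at least $1$ if $N_a\ge n_a$, and is nonincreasing in $j_a$ otherwise. Using (1) and the factorial moments of the multinomial distribution,

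$$p_b(h_\mu)\le n^{2d}\,(n)_{|j|}\prod_a\frac{b_a^{j_a}}{(n_a)_{j_a}}+de^{-n^2}=n^{2d}\frac{P_b(n\mu)}{P_b(n\mu-j)}+de^{-n^2}.$$

For each $b$, take $j=\lfloor n\sigma\rfloor$, where $\sigma$ attains $E(\mu,\nu;b)$. By (3) and uniform continuity,

$$p_b(h_\mu)\le e^{-nF_\alpha(\mu)+o(n)},$$

uniformly in $\mu$ and $b\in\mathcal B$.

Let $h$ be the maximum of $h_\mu$ over all types with $\min_gD(\mu\|g)<C$. Each such type has $F_\alpha(\mu)\ge C$, so $p_b(h)\le e^{-nC+o(n)}$. Under any $g\in\mathcal G$, the remaining types have total probability at most $(n+1)^de^{-nC}$. Hence also $1-p_g(h)\le e^{-nC+o(n)}$.

*Converse.* Fix a policy. Let $\mu$ be a type that tends, as $n$ grows, to a minimizer in the definition of $C$. Conditional on type $\mu$, the law of the dataset does not depend on the distribution that generated it.

If the conditional acceptance probability is at most $1/2$, then (3) gives $1-p_g\ge e^{-nC-o(n)}$ for the $g\in\mathcal G$ that minimizes $D(\mu\|g)$.

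Otherwise, by pigeonhole, there is a vector $0\le\nu\le\mu$ with $|\nu|\le m/n$ for which the following event has conditional probability at least $\frac12(n+1)^{-d}$: the dataset is accepted, and $S(x)$ has letter counts $n\nu$. Choose $b\in\mathcal B$ minimizing $E(\mu,\nu;b)$. Then

$$E(\mu,\nu;b)\le F_{m/n}(\mu)\le C+o(1).$$

For $\ell\in[0,1]$, let $y_a(\ell)$ be the point of $[\mu_a-\nu_a,\mu_a]$ nearest to $\ell b_a$. The map $\ell\mapsto|y(\ell)|$ is continuous, with values in $[1-|\nu|,1]$. It therefore has a fixed point $\ell$, which is positive for large $n$. Put $y=y(\ell)$ and $q=y/\ell$. By construction:

- $q_a>0$ whenever $\mu_a>0$;
- $y_a=\mu_a-\nu_a$ whenever $q_a>b_a$;
- $y_a=\mu_a$ whenever $q_a<b_a$.

Apply Lemma 3.1 to $q$, keeping only the event above. With (3), this gives

$$\begin{aligned}
-\frac1n\log p_b&\le D(\mu\|q)+\sum_{a:\,q_a>b_a}\nu_a\log\frac{q_a}{b_a}+o(1)\\
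&=D(\mu\|b)-\sum_ay_a\log\frac{q_a}{b_a}+o(1)\\
&=D(\mu\|b)-\widetilde D(y\|b)+o(1)\\
&\le E(\mu,\nu;b)+o(1)\le C+o(1).
\end{aligned}$$

In both cases the error is at least $e^{-nC-o(n)}$, uniformly over policies.

*One bad distribution.* Here $F_\alpha(\mu)$ is the maximum of $D(\mu\|b)-\widetilde D(\mu-\sigma\|b)$ over $0\le\sigma\le\mu$ with $|\sigma|\le\alpha$. Taking $\mu-\sigma=(1-\alpha)q_\alpha$, with $q_\alpha$ computed for the pair $(\mu,b)$, gives $F_\alpha(\mu)\ge E_\alpha(\mu\|b)$.

Conversely, let $q\le cb$ with $D(\mu\|q)<\infty$. For every feasible $\sigma$, the inequality $\widetilde D(\mu-\sigma\|q)\ge0$ gives

$$D(\mu\|b)-\widetilde D(\mu-\sigma\|b)\le D(\mu\|q)+\sum_a\sigma_a\log\frac{q_a}{b_a}\le D(\mu\|q)+\alpha\log c.$$

Hence $F_\alpha(\mu)\le E_\alpha(\mu\|b)$. ∎
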